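# Smaller formulations for the k-optimality hierarchy of bilevel mixed 0-1 programs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bilevel programs whose follower has $n$ binary variables and $m$ constraints with bounded integer slacks. The $k$th bound of the $k$-optimality hierarchy is known to be computable by a mixed-integer program with $O(mn^k)$ auxiliary binary variables and constraints. We reduce the number of these binary variables to $\lfloor m/2\rfloor k\log_2 n+O(mk)$, while keeping the order of the size and the strength of the linear relaxation. For fixed $m\ge2$ and $k$, this count is optimal in the worst case up to an additive constant, even among formulations of unlimited size with general integer variables. A second formulation uses one polynomial-size set of variables for all levels. For fixed $k$ and $m=o(\log n)$, a third has $\lambda^2n^{\lceil k/2\rceil+o(1)}$ variables and constraints, where $\lambda$ bounds the bit length of the follower's coefficients and slacks.

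## 1 Introduction

We consider the optimistic bilevel program

$$[\mathrm{BP}]\qquad \eta^*=\max_{x\in\mathcal X,\,y}\Big\{\alpha_1^Tx+\alpha_2^Ty:\ y\in\arg\max\{\beta^T\hat y:\hat y\in\mathcal P(x)\}\Big\},$$

where $\mathcal X$ is a mixed-integer linear set and

$$\mathcal P(x)=\{y\in\{0,1\}^n:\ Ax+By\le d,\quad y_j\le1-x_j\ \ \forall j\in K\}.$$

The system $Ax+By\le d$ has $m\ge1$ rows. The set $K\subseteq[n]$ indexes optional interdiction constraints, in which $x_j$ is binary. These constraints do not count towards $m$, and $K=\emptyset$ gives the model of [1]. Let $\mathcal P=\{(x,y):x\in\mathcal X,\ y\in\mathcal P(x)\}$, and let $s=d-Ax-By$ be the follower's slack. Two assumptions are in force throughout.

**Assumption 1.** *The data $B,d,\beta$ are integral, and $Ax\in\mathbb Z^m$ for all $x\in\mathcal X$.*

**Assumption 2.** *An integer $U=2^\lambda-1$ is known such that $s_i\le U$ on $\mathcal P$ for all $i$. It is also at least $n$, $\|\beta\|_1$, and the $\ell_1$-norm of every row of $B$.*

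The formulations in [1] likewise need integral and bounded slacks. The last part of Assumption 2 is met by enlarging $U$.

For $k\in[n]$, let $\mathcal F_k$ consist of those $(x,y)\in\mathcal P$ for which no $\hat y\in\mathcal P(x)$ has $\|\hat y-y\|_1\le k$ and $\beta^T\hat y>\beta^Ty$. The $k$th level of the hierarchy of [1, 17] is

$$[\mathrm{BP}_k]\qquad \eta_k^*=\max\{\alpha_1^Tx+\alpha_2^Ty:\ (x,y)\in\mathcal F_k\}.$$

We have $\mathcal F_1\supseteq\dots\supseteq\mathcal F_n$, and so $\eta_1^*\ge\dots\ge\eta_n^*=\eta^*$. Call a vector in $\{-1,0,1\}^n$ a *move*, and put

$$\mathcal T^k=\{w\in\{-1,0,1\}^n:\ \|w\|_1\le k,\ \beta^Tw>0\},\qquad N=|\mathcal T^k|\le(2en/k)^k,\qquad p=\lfloor m/2\rfloor.$$

A *formulation* of a set $\mathcal F\subseteq\mathcal P$ adds linear constraints and auxiliary variables, continuous or integer, to $(x,y)\in\mathcal P$ so that the projection onto $(x,y)$ is $\mathcal F$. Its *size* is the number of added variables and constraints.

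The extended formulation $\mathrm{EBP}_k$ of [1, Theorem 3] describes $\mathcal F_k$ with size $O(mN)$. It has $2mN$ auxiliary binary variables before data-dependent preprocessing. Our main result determines how many are needed.

**Theorem 1.** *Let $m\ge2$, $k\in[n]$ and $p\le(n/k)^k$. In the worst case over instances with these dimensions, the least number of auxiliary integer variables in a formulation of $\mathcal F_k$ is*

$$p\Big(k\log\frac nk-\log p\Big)\pm O(mk),$$

*where the implied constant is absolute. For every instance, the upper bound is achieved with binary variables and size $O(mN)$. When $K=\emptyset$, it is achieved with a linear relaxation at least as tight as that of $\mathrm{EBP}_k$.*

*Proof.* The lower bound is Theorem 2 below. The upper bound follows from Theorem 3 and $N\le(2en/k)^k$. ∎

The closest earlier work is [1] and the journal treatment of the hierarchy by Shi, Prokopyev and Ralphs [17]. Battista and Ralphs [3] extend the hierarchy to mixed-integer followers and relate its levels to closures of intersection cuts. Network models give other relaxations and reformulations of discrete bilevel programs [14, 18].

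A logarithmic number of binary variables is already within reach of standard tools: encoding each row separately as in [19] gives about $m\log N$. Theorem 1 halves this count, replaces $N$ by $N/p$, and shows that the result cannot be improved beyond the error term. The lower bound applies to every relaxation of BP whose feasible region lies inside $\mathcal F_k$.

We also reduce the other dimensions of $\mathrm{EBP}_k$:

- For every instance, one system of size polynomial in $m$ and $\lambda$ serves all levels. Level $k$ adds $N$ inequalities and no variables (Theorem 4).
- For fixed $k$ and $m=o(\log n)$, the total size drops to $\lambda^2n^{\lceil k/2\rceil+o(1)}$, still with $pk\log n+O(mk)$ binary variables (Theorem 5). The exponent of $n$ that $\mathrm{EBP}_k$ spends on level $k$ thus suffices for level $2k$.
- For knapsack interdiction and fixed $k$, size $O(n^{\lceil k/2\rceil}\log n)$ suffices, with no auxiliary integer variable (Proposition 1).

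These results concern formulation size, and we make no claim about solver running times. The comparison with the linear relaxation of $\mathrm{EBP}_k$ is claimed only in Theorems 1 and 3.

**Notation.** We write $[n]=\{1,\dots,n\}$, and $e_j$ is the $j$th unit vector. Logarithms have base 2, and $\log^+t=\max\{0,\log t\}$. Vectors are compared componentwise. The symbol $\mathbf 1\{\cdot\}$ denotes the truth value of a statement.

## 2 The bilevel problem with k-optimality

We first describe the slacks that are compatible with $k$-optimality. We then bound the number of integer variables from below.

### 2.1 The admissible slacks

For a move $w$, define the affine function

$$\delta_w(x,y)=\sum_{j:\,w_j=-1}(1-y_j)+\sum_{j:\,w_j=1}y_j+\sum_{j\in K:\,w_j=1}x_j .$$

It takes nonnegative integer values on $\mathcal P$. We call $w$ *available* at $(x,y)$ if $\delta_w(x,y)=0$. The next lemma restates the optimality condition of [1].

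**Lemma 1.** *A point $(x,y)\in\mathcal P$ belongs to $\mathcal F_k$ if and only if no available $w\in\mathcal T^k$ satisfies $Bw\le s$.*

*Proof.* Availability says that $y+w$ is binary and respects the interdiction constraints. The inequality $Bw\le s$ says that $Ax+B(y+w)\le d$. ∎

For a finite set $V\subseteq\mathbb Z^m$, let

$$D(V)=\{r\in\{0,\dots,U\}^m:\ \text{no } v\in V \text{ satisfies } v\le r\}.$$

This set is closed downwards within $\{0,\dots,U\}^m$. With $V(x,y)=\{Bw: w\in\mathcal T^k\text{ is available}\}$, the condition in Lemma 1 reads $s\in D(V(x,y))$.

Given $\rho\in D(V)$, to *raise* coordinate $i$ is to replace $\rho_i$ by the largest value that keeps $\rho$ in $D(V)$. That value is

$$\min\big(\{U\}\cup\{v_i-1:\ v\in V,\ v_j\le\rho_j\ \forall j\ne i\}\big).\tag{1}$$

Take a subset $W\subseteq V$ and a partition of $[m]$ into possibly empty sets $J_0,J_1,J_2$. Put $\omega_j=\max(\{0\}\cup\{v_j:v\in W\})$. The associated *sweep* starts from

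$$\rho_j=U\quad(j\in J_0),\qquad \rho_j=\omega_j-1\quad(j\in J_1),\qquad \rho_j=\omega_j\quad(j\in J_2),\tag{2}$$

and raises the coordinates in $J_2$ in increasing order of index.

For fixed $m$, the set $D(V)$ is known to have $O(|V|^{\lfloor m/2\rfloor})$ maximal elements [6, 12]. We need a version of this fact that recovers each maximal element cheaply from a short description. The idea of keeping the smaller of two halves comes from Seidel's proof of the asymptotic upper bound theorem [16].

**Lemma 2.** *For every maximal element $r$ of $D(V)$, there are a partition $J_0,J_1,J_2$ and a set $W\subseteq V$ with $|W|\le p$ such that the sweep starts in $D(V)$ and ends at $r$.*

*Proof.* Let $J_0=\{i:r_i=U\}$ and $I=[m]\setminus J_0$. For $i\in I$, maximality gives some $v^i\in V$ with $v^i\le r+e_i$. Since $v^i\not\le r$,

$$v^i_i=r_i+1,\qquad v^i_j\le r_j\quad\forall j\ne i.\tag{3}$$

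For each $j\in I$ other than the smallest, choose a parent $\pi(j)$ that maximizes $v^i_j$ over all $i\in I$ with $i<j$. The edges $\{j,\pi(j)\}$ form a tree on $I$ (if $I$ is nonempty). Color the tree properly with two colors. Let $J_1$ be a color class of smallest size, let $J_2$ be the other class, and put $W=\{v^i:i\in J_1\}$. Then $|W|\le p$.

By (3), we have $\omega_j=r_j+1$ for $j\in J_1$, and $0\le\omega_j\le r_j$ for $j\in J_2$. Hence the starting point agrees with $r$ outside $J_2$ and satisfies $0\le\rho\le r$. In particular, it lies in $D(V)$.

Suppose that $i\in J_2$ is about to be raised, and that every earlier coordinate $j\in J_2$ has been raised to $r_j$. We claim that $v^i_j\le\rho_j$ for all $j\ne i$. If $j<i$ or $j\notin J_2$, then $\rho_j=r_j$ and (3) applies. Otherwise $j>i$ and $j\in J_2$, so $j$ has a parent, which lies in $J_1$. Therefore

$$v^i_j\le v^{\pi(j)}_j\le\omega_j=\rho_j .$$

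By the claim, the value (1) is at most $v^i_i-1=r_i$. It is also at least $r_i$, because setting $\rho_i=r_i$ gives a vector that is still at most $r$. So coordinate $i$ is raised to exactly $r_i$, and induction completes the proof. ∎

### 2.2 A lower bound on the number of integer variables

We use the parity argument behind the midpoint lemma of Lubin, Zadik and Vielma [15]. Placing staircases in separate coordinate planes is a standard source of many maximal empty boxes [8, 12]. Here the staircases must consist of sums of $k$ columns, and all planes must share the same $n$ columns. The use of squared digits to exclude midpoints goes back to Behrend [4].

**Theorem 2.** *For all $m\ge2$ and $k\in[n]$, there is an instance with general integer leader variables, $K=\emptyset$ and $\lambda=O(k\log(2n))$ that has the following property. If $\mathcal F_n\subseteq\mathcal F\subseteq\mathcal F_k$, then every formulation of $\mathcal F$, of any size, has at least*

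$$p\Big(k\log\frac n{8k}-\log p\Big)$$

*auxiliary integer variables.*

*Proof.* We may assume that the bound is positive, that is, $n>8kp^{1/k}$. Put $E=\lceil p^{1/k}\rceil\le2p^{1/k}$ and $q=\lfloor n/(kE)\rfloor$. Then $q\ge4$ and

$$\lceil q/2\rceil\ge\frac n{4kE}\ge\frac n{8kp^{1/k}}.\tag{4}$$

*The instance.* Partition $[E]^k$ into $p$ nonempty product sets $C^c=C^c_1\times\dots\times C^c_k$, $c\in[p]$. This is possible because $p\le E^k$ and any product set with more than one point splits into two product sets. Define

$$G=2kq^2,\qquad \Gamma=Gq^k,\qquad L=(2n+2)\Gamma,\qquad \Lambda=(k+1)L.$$

Let $\tau_l=(k+1)^l$ for $1\le l<k$, and let $\tau_k=-\sum_{l<k}\tau_l$.

Write $Q=\{0,\dots,q-1\}$. For $t\in Q$ put $o_l^\pm(t)=2t^2\pm Gq^{l-1}t$, and for $f\in Q^k$ put

$$o^\pm(f)=\sum_{l=1}^ko_l^\pm(f_l)=2\|f\|_2^2\pm G\sigma(f),\qquad\text{where }\ \sigma(f)=\sum_{l=1}^kq^{l-1}f_l.$$

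The map $\sigma$ is injective, and

$$\sum_{l=1}^k|o_l^\pm(f_l)|\le2k(q-1)^2+G(q^k-1)\le\Gamma-2.\tag{5}$$

The follower has a variable of profit 1 for each triple $(l,a,t)\in[k]\times[E]\times Q$, and we call $l$ its group. The other $n-kEq$ variables have zero profit and zero column, so we ignore them. For each $c\in[p]$ there are two rows, $(c,+)$ and $(c,-)$. The entry of $B$ in row $(c,\pm)$ and column $(l,a,t)$ is

$$L\pm\Lambda\tau_l+\begin{cases}o_l^\pm(t)&\text{if }a\in C^c_l,\\-2\Gamma&\text{otherwise.}\end{cases}\tag{6}$$

The follower's constraints are $By\le x$, and $\mathcal X=\{x\in\mathbb Z^{2p}:|x_i-kL|\le\Gamma\ \forall i\}$. If $m$ is odd, add the row $0\le0$. All numbers have $O(k\log(2n))$ bits, and $y=0$ is feasible for every $x\in\mathcal X$.

*The follower's solutions.* Let $x\in\mathcal X$, and let $y\ne0$ be feasible. Suppose that $y$ selects $\nu_l$ variables from group $l$, and put $\nu=\sum_l\nu_l$. The left-hand sides of the rows $(1,\pm)$ differ from $\nu L\pm\Lambda\sum_l\nu_l\tau_l$ by at most $2n\Gamma$. If $\nu>k$ or $\sum_l\nu_l\tau_l\ne0$, then one of them is at least

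$$(k+1)L-2n\Gamma=kL+2\Gamma,$$

which contradicts feasibility. Hence $\nu\le k$ and $\sum_{l<k}(\nu_l-\nu_k)(k+1)^l=0$. The first nonzero coefficient in this sum would have to be divisible by $k+1$, but $|\nu_l-\nu_k|\le k$. So all $\nu_l$ are equal, and thus equal to 1.

Conversely, let $y$ select one variable $(l,a_l,f_l)$ from each group, and let $c$ satisfy $(a_1,\dots,a_k)\in C^c$. In a row $(c',\pm)$ with $c'\ne c$, the second case of (6) occurs at least once. By (5), the left-hand side of that row is less than $kL-\Gamma$, so the row holds. Thus $y$ is feasible exactly when

$$kL+o^+(f)\le x_{c,+}\quad\text{and}\quad kL+o^-(f)\le x_{c,-}.\tag{7}$$

It follows that $(x,0)\in\mathcal F_n$ if no pair $(c,f)\in[p]\times Q^k$ satisfies (7), and that $(x,0)\notin\mathcal F_k$ if some pair does.

*Feasible points.* For each tuple $\phi=(f^1,\dots,f^p)$ of vectors in $Q^k$ with even entries, set

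$$x^\phi_{c,\pm}=kL+o^\pm(f^c)-2.$$

By (5), $x^\phi\in\mathcal X$. If $(c,f)$ satisfied (7) at $x^\phi$, we would have

$$G\,|\sigma(f)-\sigma(f^c)|\le2\|f^c\|_2^2-2\|f\|_2^2-2<G.$$

This forces $f=f^c$, and the first inequality then reads $0\le-2$. Therefore $(x^\phi,0)\in\mathcal F_n\subseteq\mathcal F$.

*Their midpoints.* Let $\psi=(g^1,\dots,g^p)$ be another such tuple, with $g^c\ne f^c$, and let $\bar x=(x^\phi+x^\psi)/2$. All entries of $x^\phi$ and $x^\psi$ are even, so $\bar x\in\mathcal X$. The vector $f=(f^c+g^c)/2$ lies in $Q^k$, and

$$\frac{o^\pm(f^c)+o^\pm(g^c)}2-o^\pm(f)=\frac{\|f^c-g^c\|_2^2}2\ge2.$$

Hence $(c,f)$ satisfies (7) at $\bar x$, and $(\bar x,0)\notin\mathcal F$.

Now take a formulation of $\mathcal F$ with $\kappa$ auxiliary integer variables, and extend each $(x^\phi,0)$ to a feasible solution. If two extensions had the same parities in these $\kappa$ variables, their midpoint would be feasible, which we have just excluded. Thus $2^\kappa\ge\lceil q/2\rceil^{kp}$, and (4) gives the bound. ∎

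Taking $k=\lfloor n/16\rfloor$ with $n\ge16$ shows that a formulation of the feasible region of BP itself can require $p(\lfloor n/16\rfloor-\log p)$ auxiliary integer variables.

## 3 Extended formulations

This section gives three formulations of $\mathcal F_k$. When they are written in terms of $s$, all coefficients that we introduce are integers with $O(\lambda+\log m)$ bits. Each uses the standard linear encoding of a Boolean circuit; see, for example, [20]. Gates are NOT, two-input AND and two-input OR.

**Lemma 3.** *Let the inputs of a circuit with $S$ gates be binary variables or constants. There is a system of $O(S)$ linear constraints in $S$ additional continuous variables whose unique solution, for each input, consists of the gate values.*

*Proof.* Use $g=1-a$ for NOT. Use $0\le g\le a$, $g\le b$ and $g\ge a+b-1$ for AND. Use $a\le g\le1$, $b\le g$ and $g\le a+b$ for OR. If $a$ and $b$ are binary, each system has the gate value as its only solution. The claim follows by induction along the circuit. ∎

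### 3.1 Few binary variables

In our first formulation the binary variables describe a sweep, and the continuous variables carry it out.

**Theorem 3.** *For every instance and every $k\in[n]$, the set $\mathcal F_k$ has a formulation of size $O(mN)$ in which at most*

$$p\log^+(N/p)+4m$$

*auxiliary variables are binary and the rest are continuous. The first term is read as zero if $pN=0$. When $K=\emptyset$, the projection of its linear relaxation onto $(x,y)$ is contained in that of $\mathrm{EBP}_k$.*

*Proof.* If $N=0$, then $\mathcal F_k=\mathcal P$. Otherwise we build a circuit with $O(mN)$ gates. Its inputs are $y$, the variables $x_j$ for $j\in K$, and a vector $\xi$ of new binary variables.

*Step 1: availability.* We compute $a_w=\mathbf 1\{\delta_w=0\}$ for all $w\in\mathcal T^k$. A move with one nonzero entry needs $O(1)$ gates. For any other $w$, set to zero a nonzero entry for which $\beta_jw_j$ is smallest. The resulting move is in $\mathcal T^k$, because either the deleted term is nonpositive or all remaining terms are positive. So $a_w$ needs only $O(1)$ further gates, and this step uses $O(N)$ gates.

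*Step 2: selection.* Two bits of $\xi$ per row specify the partition $J_0,J_1,J_2$, with the unused pattern read as $J_2$. The other bits select at most $p'=\min\{p,N\}$ moves, by the encoding of Elias [9]. We compute the indicators $\chi_w$ of the selected moves. If $p'=0$, they are all zero.

Otherwise let $b=\lceil\log(N/p')\rceil$, and divide a list of $\mathcal T^k$ into $p'$ consecutive blocks of length at most $2^b$. Suppose that the $l$th selected move, in list order, lies in block $c_l$. Record its position within that block in the $l$th of $p'$ fields of $b$ bits. Record the blocks in a string of $2p'$ bits whose ones are at the strictly increasing positions $l+c_l$.

A running count with $O(p'^2)$ gates computes, for all $l$ and $t$, whether the first $t$ bits of the string contain exactly $l$ ones. This yields the bits $\mathbf 1\{\text{the $l$th one is at position }l+c\}$. For each field, $O(2^b)$ gates compute the indicators of its $2^b$ values. Then $\chi_w$ is an OR of $p'$ conjunctions of two such bits. This step uses $O(p'N)$ gates, and the length of $\xi$ is

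$$2m+p'(b+2)\le2m+p\log^+(N/p)+3p\le p\log^+(N/p)+4m.$$

*Step 3: the starting point.* Let $W=\{Bw:\chi_w=1\}$. We represent the vector $\rho$ of (2) by the bits $g_{j,w}=\mathbf 1\{(Bw)_j\le\rho_j\}$. Since $(Bw)_j\le U$,

$$g_{j,w}=\begin{cases}1,&j\in J_0,\\ \mathbf 1\{(Bw)_j<0\}\vee\bigvee\{\chi_{w'}:(Bw')_j>(Bw)_j\},&j\in J_1,\\ \mathbf 1\{(Bw)_j\le0\}\vee\bigvee\{\chi_{w'}:(Bw')_j\ge(Bw)_j\},&j\in J_2.\end{cases}$$

The numbers $(Bw)_j$ are constants, so the moves can be sorted by them in advance. Each disjunction above runs over a suffix of the sorted list, and all suffix disjunctions together cost $O(N)$ gates per row.

*Step 4: the sweep.* For $i=1,\dots,m$ in turn, we compute bits $z_{i,w}$ that represent the final value of $\rho_i$ in the same way. Put

$$\gamma_{i,w}=a_w\wedge\bigwedge_{j<i}z_{j,w}\wedge\bigwedge_{j>i}g_{j,w},\qquad z_{i,w}=\begin{cases}\neg\bigvee\{\gamma_{i,w'}:(Bw')_i\le(Bw)_i\},&i\in J_2,\\ g_{i,w},&i\notin J_2.\end{cases}$$

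The moves with $\gamma_{i,w}=1$ give exactly the vectors that occur in (1) for $V=V(x,y)$. By induction on $i$, if the sweep starts in $D(V(x,y))$ and ends at $r$, then

$$z_{i,w}=\mathbf 1\{(Bw)_i\le r_i\}.\tag{8}$$

Running conjunctions over $j$ cost $O(m)$ gates per move. Prefix disjunctions in the sorted lists cost $O(N)$ gates per row. This step therefore uses $O(mN)$ gates.

*Step 5: the formulation.* Consider

$$\begin{aligned}\max\ \ &\alpha_1^Tx+\alpha_2^Ty\\ \text{s.t.}\ \ &(x,y)\in\mathcal P,\quad \xi\text{ binary},\quad\text{the system of Lemma 3 for Steps 1–4},\\ &s_i\le(Bw)_i-1+\big(U+1-(Bw)_i\big)z_{i,w}\quad\forall i\in[m],\ w\in\mathcal T^k,&&(9)\\ &\sum_{i=1}^mz_{i,w}\le m-a_w\quad\forall w\in\mathcal T^k.&&(10)\end{aligned}$$

Constraints (9) and (10) are of the type used in [1], but $z$ is now continuous.

In any feasible solution, $a$ and $z$ take binary values by Lemma 3. If $w$ is available, then (10) gives a row $i$ with $z_{i,w}=0$, and (9) gives $s_i<(Bw)_i$. So $(x,y)\in\mathcal F_k$ by Lemma 1. This holds for every $\xi$, whether or not it encodes a valid sweep.

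Conversely, let $(x,y)\in\mathcal F_k$, and choose a maximal $r\in D(V(x,y))$ with $s\le r$. Let $\xi$ encode the partition from Lemma 2 and one move for each vector of the set $W$ given there. Then (8) holds. If $z_{i,w}=0$, then $s_i\le r_i<(Bw)_i$. If $z_{i,w}=1$, then (9) reads $s_i\le U$. Thus (9) holds, and (10) holds because $r\in D(V(x,y))$.

Finally, when $K=\emptyset$, append the linear relaxation of $\mathrm{EBP}_k$ with its own continuous auxiliary variables. It has size $O(mN)$, removes no point of $\mathcal F_k$, and gives the stated containment. ∎

### 3.2 One set of variables for all k

The formulation above still has continuous variables for each move. We now avoid them by comparing numbers modulo small primes, as in the fingerprinting method of Karp and Rabin [13].

**Theorem 4.** *Every instance has a linear system, independent of $k$, with $m\lambda$ auxiliary binary variables and $O(m^3\lambda^5\log(2m\lambda))$ continuous variables and constraints, with the following property. For each $k\in[n]$, adding one inequality per move in $\mathcal T^k$ gives a formulation of $\mathcal F_k$.*

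*Proof.* Write $s_i=\sum_{l=0}^{\lambda-1}2^l\xi_{i,l}$ with $\xi$ binary, and let $S_{i,l}=\lfloor s_i/2^l\rfloor$. Let $\Pi$ be the set of the first $R=m\lambda^2$ primes. We compute

$$u_{i,l,q,c}=\mathbf 1\{S_{i,l}\equiv c\ (\mathrm{mod}\ q)\}\qquad(q\in\Pi,\ c\in\mathbb Z/q\mathbb Z).$$

We have $S_{i,\lambda}=0$ and $S_{i,l}=2S_{i,l+1}+\xi_{i,l}$. Hence $u_{i,l,q,c}$ is the disjunction of the terms $u_{i,l+1,q,c'}\wedge\mathbf 1\{\xi_{i,l}=\epsilon\}$ over all $c'$ and $\epsilon\in\{0,1\}$ with $2c'+\epsilon\equiv c$. This takes $O(q)$ gates for each triple $(i,l,q)$. The $R$th prime is $O(R\log(2R))$, so Lemma 3 gives a system of size $O(m\lambda R^2\log(2R))$, as claimed.

Fix $w\in\mathcal T^k$. Let $E_w$ be the set of pairs $(i,l)$ such that $(Bw)_i>0$ and the binary digit of weight $2^l$ in $(Bw)_i$ is 1. Then $|E_w|\le m\lambda$. For such a pair, put $t_{i,l}=\lfloor(Bw)_i/2^l\rfloor-1$. Looking at the highest digit in which $s_i$ and $(Bw)_i$ differ shows that

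$$Bw\not\le s\iff S_{i,l}=t_{i,l}\ \text{ for some }(i,l)\in E_w.$$

We add the inequality

$$R\,\delta_w(x,y)+\sum_{(i,l)\in E_w}\ \sum_{q\in\Pi}u_{i,\,l,\,q,\,t_{i,l}\bmod q}\ \ge\ R.\tag{11}$$

It holds if $w$ is unavailable. It also holds if $Bw\not\le s$, since one inner sum then equals $R$.

Suppose instead that $w$ is available and $Bw\le s$. Each difference $S_{i,l}-t_{i,l}$ is then nonzero and less than $2^\lambda$ in absolute value, so it has at most $\lambda-1$ prime divisors. The left-hand side of (11) is at most $m\lambda(\lambda-1)<R$. The theorem now follows from Lemma 1. ∎

### 3.3 Few follower constraints

When $m$ is small, the moves need not be listed at all. We split each move into two halves, following Horowitz and Sahni [10]. Matching the halves is a dominance problem, as in the algorithm for 0-1 programs in [11]. The next lemma is a circuit version of Bentley's divide-and-conquer method [5]. It uses Batcher's network [2], which sorts $2^h$ records with $O(2^hh^2)$ comparators.

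**Lemma 4.** *Let $h,q\ge1$. Suppose that each of $2^h$ input records has a color (red or blue), an activity bit, and a point of $\mathbb Z^q$ with $O(\lambda)$-bit coordinates. A circuit with $O\big(2^hh^2q\lambda\binom{h+q}q\big)$ gates decides whether some active red point is componentwise at most some active blue point.*

*Proof.* We proceed recursively. With one record, the answer is no. With no coordinates, we only check that both colors have an active record.

Otherwise, sort the records by their last coordinate, placing red before blue in ties. A red record then precedes a blue one exactly when its last coordinate is no larger. Recurse on each half of the list. Any remaining pair must have its red record in the first half and its blue record in the second. To find such a pair, deactivate the blue records of the first half and the red records of the second, delete the last coordinate, and recurse on the whole list.

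Let $t(h,q)$ be the number of gates per record. Then

$$t(h,q)\le t(h-1,q)+t(h,q-1)+O(h^2q\lambda),\qquad t(0,q),\ t(h,0)=O(1).$$

Expanding this recurrence gives a binary tree with $\binom{h+q}q$ leaves, and the bound follows. ∎

Let $\mathcal H$ and $\mathcal H'$ be the sets of moves with at most $\lceil k/2\rceil$ and at most $\lfloor k/2\rfloor$ nonzero entries, respectively. Let $\mathrm{first}(u)$ and $\mathrm{last}(u)$ be the smallest and largest index in the support of $u$, with $\mathrm{first}(0)=n+1$ and $\mathrm{last}(0)=0$. Then

$$\mathcal T^k=\{u+u':\ u\in\mathcal H,\ u'\in\mathcal H',\ \mathrm{last}(u)<\mathrm{first}(u'),\ \beta^T(u+u')\ge1\}.\tag{12}$$

The two halves in (12) have disjoint supports, so $\delta_{u+u'}=\delta_u+\delta_{u'}$.

**Theorem 5.** *Let $k\in[n]$ and $h=\lceil\log(2|\mathcal H|)\rceil$. The set $\mathcal F_k$ has a formulation of size*

$$O\Big(m^2\lambda^2h^2\,|\mathcal H|\binom{h+m+2}{m+2}\Big)$$

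*in which at most $pk\lceil\log(2n+1)\rceil+2m$ auxiliary variables are binary and the rest are continuous. For fixed $k$ and $m=o(\log n)$, the size is at most $\lambda^2n^{\lceil k/2\rceil+o(1)}$.*

*Proof.* We first build a circuit that tests whether a vector $r\in\{0,\dots,U\}^m$, given in binary, lies in $D(V(x,y))$. For $u\in\mathcal H$ and $u'\in\mathcal H'$, form the points

$$\text{red: }\big(Bu,\ -\beta^Tu,\ \mathrm{last}(u)\big),\qquad\text{blue: }\big(r-Bu',\ \beta^Tu'-1,\ \mathrm{first}(u')-1\big).$$

A record is active when its move is available. Each record costs $O(k+m\lambda)$ gates, and we pad the list to length $2^h$ with inactive records.

By (12), an active red point lies below an active blue point exactly when some available $w\in\mathcal T^k$ has $Bw\le r$. Since $k=O(h)$, Lemma 4 with $q=m+2$ gives a membership test with $O\big(m\lambda h^2|\mathcal H|\binom{h+m+2}{m+2}\big)$ gates.

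Next we encode a sweep. As before, $2m$ bits give the partition. Each of $p$ moves is given by $k$ fields of $\lceil\log(2n+1)\rceil$ bits, where a field names a summand from $\{0,\pm e_1,\dots,\pm e_n\}$. Moves that are not needed are set to zero, which does not change $\omega$. Table lookups, additions and comparisons compute the starting point (2) with $O(m^2kn\lambda)$ gates. We keep $\lambda$ bits of each coordinate, so every input produces some vector in $\{0,\dots,U\}^m$.

Because $D(V(x,y))$ is closed downwards, a coordinate can be raised by binary search with $\lambda$ membership tests. The circuit performs this search for each $i\in[m]$ in turn, and keeps the result when $i\in J_2$. Let $r$ be the final vector, and apply one more test to $r$. Encode the whole circuit by Lemma 3, and require that the last test accepts and that $s\le r$. These constraints are linear in the gate variables.

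In any feasible solution we have $0\le s\le r\in D(V(x,y))$, so $(x,y)\in\mathcal F_k$. Conversely, if $(x,y)\in\mathcal F_k$, then Lemma 2 supplies an input whose sweep ends at a maximal element $r\ge s$.

The circuit contains $m\lambda+1$ tests. Since $n\le|\mathcal H|$ and $k=O(h)$, the stated bound also covers the other gates. For fixed $k$ we have $|\mathcal H|=O(n^{\lceil k/2\rceil})$ and $h=\Theta(\log n)$. If also $m=o(\log n)$, then $q=o(h)$ and $\binom{h+q}q\le(e(h+q)/q)^q=n^{o(1)}$. ∎

For fixed $k$ and $2\le m=o(\log n)$, the number of binary variables in Theorem 5 is within a factor $1+o(1)$ of the lower bound in Theorem 2.

## 4 Case study: knapsack interdiction problem

In the knapsack interdiction problem [7], the leader removes items subject to a budget, and the follower packs the remaining ones:

$$\min_{x\in\{0,1\}^n,\ a^Tx\le C_u}\ \ \max_{y\in\{0,1\}^n}\ \{\beta^Ty:\ b^Ty\le C_l,\quad y_j\le1-x_j\ \ \forall j\in[n]\}.$$

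Up to the sign of the optimal value, this is BP with $K=[n]$, $m=1$, $\alpha_1=0$, $\alpha_2=-\beta$ and $s=C_l-b^Ty$. Here the splitting (12) can be written out without circuits.

For a move $w$, define the affine function $c_w=b^Tw+(2U+1)\delta_w(x,y)$. If $w$ is unavailable, then $c_w\ge U+1\ge s+1$. By Lemma 1, a point of $\mathcal P$ therefore lies in $\mathcal F_k$ exactly when

$$s+1\le c_w\qquad\forall w\in\mathcal T^k.\tag{13}$$

Take a balanced binary tree whose leaves are $0,1,\dots,n+1$, in this order. For an internal node $\nu$, let $\mathcal L_\nu$ contain those $u\in\mathcal H$ with $\mathrm{last}(u)$ in the left subtree of $\nu$. List those $u'\in\mathcal H'$ with $\mathrm{first}(u')$ in the right subtree as $u'_{\nu,1},u'_{\nu,2},\dots$, in nonincreasing order of $\beta^Tu'$. For $u\in\mathcal L_\nu$, let $t_\nu(u)$ be the number of listed moves with $\beta^T(u+u')\ge1$. With one continuous variable $\theta_{\nu,t}$ per listed move, impose

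$$\begin{aligned}&\theta_{\nu,t}\le c_{u'_{\nu,t}}&&\forall\nu,\ t,&&\text{(14a)}\\ &\theta_{\nu,t}\le\theta_{\nu,t-1}&&\forall\nu,\ t\ge2,&&\text{(14b)}\\ &s+1\le c_u+\theta_{\nu,t_\nu(u)}&&\forall\nu,\ u\in\mathcal L_\nu\text{ with }t_\nu(u)\ge1.&&\text{(14c)}\end{aligned}$$

**Proposition 1.** *The projection of (14) onto $(x,y)$ is the polyhedron (13). Hence (14) is a formulation of $\mathcal F_k$ for knapsack interdiction with no auxiliary integer variable. For fixed $k$, its size is $O(n^{\lceil k/2\rceil}\log n)$.*

*Proof.* For any $(x,y)$, integral or not, the componentwise largest solution of (14a) and (14b) is $\theta_{\nu,t}=\min_{t'\le t}c_{u'_{\nu,t'}}$. So (14) is solvable exactly when $s+1\le c_u+c_{u'}$ for every node $\nu$, every $u\in\mathcal L_\nu$, and every $u'$ listed at $\nu$ with $\beta^T(u+u')\ge1$.

There is a node at which $u\in\mathcal L_\nu$ and $u'$ is listed if and only if $\mathrm{last}(u)<\mathrm{first}(u')$. For such a pair, $c_u+c_{u'}=c_{u+u'}$. By (12), the resulting inequalities are exactly (13).

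Finally, each move in $\mathcal H$ or $\mathcal H'$ occurs only at the $O(\log n)$ ancestors of one leaf, which gives the size bound. ∎

For example, the bounds for $k=2$ and $k=4$ need $O(n\log n)$ and $O(n^2\log n)$ constraints. The corresponding formulations in [1, Section 4] have $O(n^2)$ and $O(n^4)$.
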